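# How small can an exact penalty be? Logarithmic penalties for mixed-binary optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed-binary hyperparameter problem becomes a continuous one when a suitable penalty, vanishing at binary points, is added to the objective. The penalty also distorts the objective, and we ask how small this distortion can be. We measure the height of a penalty in units of the largest integrality gap of a quadratic model of the objective. On the cube $[0,1]^p$, every separable exact penalty has height at least $p$. We show that, on every 0/1 polytope, an explicit penalty of height at most $1+\ln p$ makes all local minimizers binary. On a product of $P$ simplices, and in particular on a cube, we determine the smallest exact penalty at every point up to an additive 4. Its height is $\frac{8}{\pi^2}\ln P+O(1)$. If each term of the penalty may involve only $d$ variables, the optimal height on the cube has order $p/d^2+\ln p$. We also prove that no method making polynomially many queries has a comparable guarantee in terms of the integrality gap of the objective itself. The results are applied to group structure estimation and data distillation.

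## 1 Introduction

Binary hyperparameters, such as the assignment of features to groups or the choice of training samples to keep, are usually tuned by relaxing them to $[0,1]$ and rounding afterwards. Venturini et al. [1] replace the rounding by a penalty. They add to the validation loss a growing multiple of

$$\varphi(\theta)=\sum_{i=1}^p\theta_i(1-\theta_i),$$

and prove that the global minimizers become binary, as do the local minimizers that lie close enough to a binary point.

An exact penalty preserves the global minimizers, but a local solver sees the whole penalized function. Suppose that the penalty term never exceeds $\delta$ and that all local minimizers are binary. Then descending from the relaxed solution to a local minimizer gives a binary point whose loss exceeds the relaxed one by at most $\delta$. For the usual penalties, $\delta$ grows in proportion to the number of variables. This paper determines how small it can be.

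**Related works.** The penalty $\varphi$ goes back to Raghavachari [2] and was extended to nonlinear problems in [3, 4]. Other concave penalties are studied in [5, 6]. The recent papers [7, 8, 9] design penalties for which all local minimizers are binary. All of these penalties are separable. The penalty of Yuan and Ghanem [10] is not, but after its auxiliary variable is eliminated it lies within a factor two of a multiple of $\varphi$. These works fix a penalty and bound the weight that makes it exact. We know of no earlier result that optimizes over all penalties.

Our unit of measurement is a relative of linear and hereditary discrepancy [11], and of the face-preserving rounding error in [12]. Bansal [13] and Larsen [14] round on the cube to within logarithmic factors of the hereditary discrepancy, for the $\ell_\infty$ and $\ell_2$ norms, using walks built for that purpose. We borrow from them the idea that small hereditary discrepancy provides a cheap direction on every face. Pesenti and Vladu [15] use such directions for smooth potentials. Lower bounds on the number of queries in mixed-integer convex optimization appear in Basu et al. [16], without a promise on the integrality gap.

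**Contributions and outline.** Section 2 defines exact penalties and their height. Section 3 contains the main results: a logarithmic penalty for all 0/1 polytopes, a pointwise lower bound for all exact penalties, a matching penalty on products of simplices, and the trade-off between height and the number of interacting variables. Section 4 draws the consequences for the iterative method of [1] and proves the query lower bound. Section 5 treats the two applications of [1], and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector and $\Delta^{L-1}$ for the standard simplex in $\mathbb R^L$. For a point $\theta$ of a polytope, $F(\theta)$ is the smallest face containing $\theta$. An edge vector is the difference of two adjacent vertices.

## 2 Problem statement

As in [1], let $G(\lambda,\theta)$ be the upper-level loss evaluated at the lower-level solution, and consider

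$$\min_{(\lambda,\theta)\in\Lambda\times\Theta_{\rm bin}}G(\lambda,\theta).\tag{1}$$

**Assumption 1.**

(i) $\Lambda\subseteq\mathbb R^m$ is nonempty and compact.

(ii) $\Theta_{\rm bin}\subseteq\{0,1\}^p$ has at least two points, and $\Theta=\operatorname{conv}\Theta_{\rm bin}$.

(iii) $G$ is continuous on $\Lambda\times\Theta$. Each $G(\lambda,\cdot)$ is $C^2$ near $\Theta$, and $\nabla^2_\theta G$ is bounded on $\Lambda\times\Theta$.

Conditions (ii) and (iii) are stronger than those of [1], but they hold in both applications considered there. No convexity of $G$ is required.

For a continuous $g\colon\Theta\to\mathbb R$, define its integrality gap under linear perturbations by

$$\operatorname{gap}(g)=\sup_{c\in\mathbb R^p}\Big[\min_{\theta\in\Theta_{\rm bin}}\big(g(\theta)+c^\top\theta\big)-\min_{\theta\in\Theta}\big(g(\theta)+c^\top\theta\big)\Big].$$

This would be infinite if $\Theta$ were larger than $\operatorname{conv}\Theta_{\rm bin}$, which is the reason for (ii). For a symmetric matrix $Q$, let $\operatorname{gap}(Q)$ be the gap of $\theta\mapsto\theta^\top Q\theta$. The *local gap* of $G$ is the largest gap of its second-order Taylor models:

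$$\Gamma(G)=\sup_{(\lambda,\theta)\in\Lambda\times\Theta}\operatorname{gap}\big(\tfrac12\nabla^2_\theta G(\lambda,\theta)\big).$$

A *rounding* of $\xi\in\Theta$ is a random vector $X\in\Theta_{\rm bin}$ with $\mathbb EX=\xi$. Every rounding takes its values in $F(\xi)$ and satisfies

$$\mathbb E(X_i-\xi_i)^2=\xi_i(1-\xi_i),\qquad \mathbb E\|X-\xi\|^2=\varphi(\xi).\tag{2}$$

By Lemma 2 in Appendix A,

$$\operatorname{gap}(Q)=\max_{\xi\in\Theta}\ \min_{X\text{ rounding of }\xi}\mathbb E\big[(X-\xi)^\top Q(X-\xi)\big].\tag{3}$$

For example, on the cube and for $Q\succeq0$, this gives $\frac14\max_iQ_{ii}\le\operatorname{gap}(Q)\le\frac14\operatorname{tr}Q$. Lemma 3 adds the bound $\operatorname{gap}(Q)\le\frac14\operatorname{rank}(Q)\max_iQ_{ii}$.

**Definition 1.** A *penalty* is a continuous function $\psi\colon\Theta\to[0,\infty)$ that vanishes on $\Theta_{\rm bin}$. Its *height* is $H(\psi)=\max_\Theta\psi$. It is *exact* if, for all $\Lambda$ and $G$ as in Assumption 1 and all $\mu>\Gamma(G)$, every global minimizer of

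$$G(\lambda,\theta)+\mu\psi(\theta)\quad\text{on }\Lambda\times\Theta\tag{4}$$

has $\theta\in\Theta_{\rm bin}$. It is *strongly exact* if the same holds for every local minimizer.

The weight $\mu$ plays the role of $1/\varepsilon$ in [1]. For an exact penalty, (1) and (4) have the same global minimizers. The normalization is natural: if $G$ is a quadratic function of $\theta$, a penalty term that works for all its linear perturbations must reach the value $\Gamma(G)$ somewhere. The height measures the overhead above this amount.

## 3 Restating the problem via a logarithmic penalty function

All our upper bounds come from the following criterion.

**Lemma 1.** *Let $\psi$ be a penalty. Suppose that for every $\theta\in\Theta\setminus\Theta_{\rm bin}$ there are a $C^2$ function $\tilde\psi$ and a point $\xi\in F(\theta)$ such that $\tilde\psi\ge\psi$ on $\Theta$, $\tilde\psi(\theta)=\psi(\theta)$, and*

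$$-\tfrac12\,\mathbb E\big[(X-\xi)^\top\nabla^2\tilde\psi(\theta)(X-\xi)\big]\ge1\quad\text{for every rounding }X\text{ of }\xi.\tag{5}$$

*Then $\psi$ is strongly exact.*

*Proof.* Let $(\lambda,\theta)$ be a local minimizer of (4) with $\theta\notin\Theta_{\rm bin}$. Then $\theta$ is also a local minimizer of $G(\lambda,\cdot)+\mu\tilde\psi$ on $\Theta$. Since $\theta$ lies in the relative interior of $F(\theta)$,

$$u^\top\nabla^2_\theta G(\lambda,\theta)u\ge-\mu\,u^\top\nabla^2\tilde\psi(\theta)u\qquad\text{for all }u\in F(\theta)-F(\theta).$$

Take $u=X-\xi$. By (3) and (5), we get $\Gamma(G)\ge\mu$. ∎

**Theorem 1.** *Let $h\colon[0,p]\to\mathbb R$ be concave and $C^1$, with $h(0)=0$ and $h'(s)\ge1/\max\{1,s\}$. Then $h(4\varphi)$ is strongly exact. In particular,*

$$\psi_{\log}=\begin{cases}4\varphi&\text{if }4\varphi\le1,\\ 1+\ln(4\varphi)&\text{if }4\varphi\ge1\end{cases}$$

*is strongly exact on every 0/1 polytope, and $H(\psi_{\log})=1+\ln(4\max_\Theta\varphi)\le1+\ln p$.*

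*Proof.* Fix a non-binary $\theta$ and put $s=4\varphi(\theta)$. By concavity, $\tilde\psi=h(s)+h'(s)(4\varphi-s)$ lies above $h(4\varphi)$ and agrees with it at $\theta$. Let $\xi$ maximize $\varphi$ on $F(\theta)$. This face contains $\theta$ and the midpoint of two distinct binary points, so $4\varphi(\xi)\ge\max\{1,s\}$. Since $\nabla^2\varphi=-2I$, identity (2) shows that the left side of (5) equals $4h'(s)\varphi(\xi)\ge1$. ∎

The logarithm cannot be removed when the edges of $\Theta$ are short. The next theorem applies with $a=1$ to the cube. It applies with $a=2$ to matroid base polytopes, which include both feasible sets in [1].

**Theorem 2.** *Suppose that adjacent vertices of $\Theta$ differ in at most $a$ coordinates. Set*

$$\sigma(\theta)=\sum_{i=1}^p\sin\pi\theta_i,\qquad \ell(\theta)=\frac8{\pi^2}\ln\Big(1+\frac{\sigma(\theta)}a\Big).$$

*Then $-\ell$ is convex on $\Theta$ and $\Gamma(-\ell)\le1$. Every exact penalty satisfies $\psi\ge\ell$ on $\Theta$.*

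*Proof.* Fix $\theta\in\Theta$, and write $\sigma=\sigma(\theta)$ and $c_i=\cos\pi\theta_i$. Then

$$Q:=-\tfrac12\nabla^2\ell(\theta)=\frac{4\operatorname{diag}(\sin\pi\theta_i)}{a+\sigma}+\frac{4cc^\top}{(a+\sigma)^2}\succeq0.$$

We round a given $\xi\in\Theta$ in two steps. First, let $Y$ be a random vertex of the polytope $\{x\in\Theta:c^\top x=c^\top\xi\}$ with $\mathbb EY=\xi$. Every such vertex lies on an edge of $\Theta$. Second, let $X$ be a random endpoint of that edge with $\mathbb E[X\mid Y]=Y$.

The values of $c^\top x$ at the two endpoints differ by at most $a$, and $c^\top Y=c^\top\xi$. Hence $\mathbb E(c^\top(X-\xi))^2\le a^2/4$. Together with (2), this gives

$$\mathbb E\big[(X-\xi)^\top Q(X-\xi)\big]\le\frac{\sigma}{a+\sigma}+\frac{a^2}{(a+\sigma)^2}\le1.$$

Thus $\Gamma(-\ell)\le1$ by (3).

If $\psi$ is exact and $\mu>1$, the function $-\ell+\mu\psi$ is minimized at a binary point, where it vanishes. Therefore $\mu\psi\ge\ell$, and we let $\mu\downarrow1$. ∎

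The leading constants in Theorems 1 and 2 are $1$ and $8/\pi^2\approx0.81$. On products of simplices the second is the right one. Let

$$\Theta=\Delta^{L_1-1}\times\dots\times\Delta^{L_P-1},\qquad L_j\ge2,$$

and denote the blocks of $\theta$ by $\theta^{(j)}$. Consider the entire function $C(r)=\cos(\pi\sqrt r)$, which equals $\cosh(\pi\sqrt{-r})$ for $r<0$. Define

$$S(\theta)=\sum_{j=1}^PC\Big(\tfrac12\|\theta^{(j)}\|^2-\tfrac14\Big),\qquad \psi_\star=\frac8{\pi^2}\ln(1+S)+\frac{3\varphi}{1+\varphi}.$$

**Theorem 3.** *On a product of $P$ simplices, $\psi_\star$ is a strongly exact penalty. For every exact penalty $\psi$,*

$$\psi_\star-4\ \le\ \frac8{\pi^2}\ln(1+\varphi)\ \le\ \psi\qquad\text{on }\Theta.$$

*The least height of an exact penalty, and that of a strongly exact one, lie between $\frac8{\pi^2}\ln(1+P)$ and $\frac8{\pi^2}\ln(1+P)+4$, whatever the sizes $L_j$.*

*Proof.* We first record some properties of $C$. Differentiation and Euler's product for the sine give

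$$4rC''+2C'+\pi^2C=0,\qquad C'(r)=-\frac{\pi^2}2\prod_{k\ge1}\Big(1-\frac r{k^2}\Big).\tag{6}$$

For $r\le1/4$ we therefore have $C'(r)<0$ and

$$0<\frac{C''(r)}{-C'(r)}=\sum_{k\ge1}\frac1{k^2-r}\le\sum_{k\ge1}\frac1{k^2-1/4}=2.\tag{7}$$

The $j$th term of $S$ is $C(\frac14-\frac t2)$, where $t=1-\|\theta^{(j)}\|^2\in[0,1]$ is the contribution of block $j$ to $\varphi$. As a function of $t$, this term is convex, vanishes at $0$ with slope $\pi/2>1$, and equals $\cosh(\pi/2)<3$ at $1$. Hence

$$\varphi\le S\le3\varphi.\tag{8}$$

In particular, $\psi_\star$ is a penalty.

Now fix a non-binary $\theta$. Let each block of $\xi$ be uniform on the support of the same block of $\theta$, so that $\xi\in F(\theta)$. Let $X$ be any rounding of $\xi$. We claim that

$$-\tfrac12\,\mathbb E\big[(X-\xi)^\top\nabla^2S(\theta)(X-\xi)\big]\ge\frac{\pi^2}8S(\theta).\tag{9}$$

Both sides are sums over blocks. Consider a block $y=\theta^{(j)}$ with $n$ nonzero entries. If $n=1$, it contributes zero to both sides. Suppose that $n\ge2$, and put $q=\|y\|^2\ge1/n$ and $r=q/2-1/4$. The corresponding block of $\nabla^2S(\theta)$ is $C'(r)I+C''(r)yy^\top$. The block $X^{(j)}$ is necessarily uniform on $n$ coordinate vectors. Thus the contribution $v$ of this block to the left side of (9) satisfies

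$$2v=-C'(r)\Big(1-\frac1n\Big)-C''(r)\Big(\frac qn-\frac1{n^2}\Big).$$

By (6), $\frac{\pi^2}4C(r)=-\frac12C'(r)-rC''(r)$. Subtracting, we obtain

$$2v-\frac{\pi^2}4C(r)=\Big(\frac12-\frac1n\Big)\Big[-C'(r)-C''(r)\Big(\frac12+\frac1n-q\Big)\Big].$$

The bracket is nonnegative by (7), because $\frac12+\frac1n-q\le\frac12$. This proves (9).

Obtain $\tilde\psi$ from $\psi_\star$ by replacing the concave functions $\ln(1+s)$ and $3s/(1+s)$ by their tangents at $S(\theta)$ and $\varphi(\theta)$. We have $\varphi(\xi)\ge\max\{\varphi(\theta),\frac12\}$, so $3\varphi(\xi)\ge1+\varphi(\theta)$. By (9), (2) and (8), the left side of (5) is at least

$$\frac{S(\theta)}{1+S(\theta)}+\frac{3\varphi(\xi)}{(1+\varphi(\theta))^2}\ge\frac{\varphi(\theta)}{1+\varphi(\theta)}+\frac1{1+\varphi(\theta)}=1.$$

Lemma 1 shows that $\psi_\star$ is strongly exact.

The first displayed inequality of the theorem follows from (8) and $\frac8{\pi^2}\ln3+3<4$. The second follows from Theorem 2 with $a=2$, since $\sin\pi t\ge2t(1-t)$ on $[0,1]$. For the heights, note that $\varphi\le P$ everywhere, while $\sigma=2P$ at a point with two entries $1/2$ in each block. ∎

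The cube $[0,1]^P$ is the case $L_j=2$, under the identification $t\mapsto(t,1-t)$, which does not change gaps or heights. In that case $S=\sum_j\sin\pi t_j$.

The theorems also bound the integrality gap of a function by those of its Taylor models.

**Corollary 1.** *Every function $g$ that is $C^2$ near $\Theta$ satisfies $\operatorname{gap}(g)\le(1+\ln p)\,\Gamma(g)$. On a product of $P$ simplices, the best factor in this inequality is $\frac8{\pi^2}\ln P+O(1)$, even when $g$ is required to be convex.*

*Proof.* Adding a linear function to $g$ does not change $\Gamma(g)$. If $\psi$ is exact and $\mu>\Gamma(g)$, then

$$\min_{\Theta_{\rm bin}}g=\min_\Theta(g+\mu\psi)\le\min_\Theta g+\mu H(\psi).$$

Apply this to $\psi_{\log}$ and $\psi_\star$. For the lower bound, take $g=-\ell$. ∎

**Remark 1.** The constant has a probabilistic interpretation, which the proofs do not use. A Brownian motion on $[0,1]$ with variance $1/4$ per unit time is absorbed at the endpoints at asymptotic rate $\pi^2/8$, with eigenfunction $\sin\pi t$. The last of $P$ independent copies is absorbed at a time close to $\frac8{\pi^2}\ln P$. The walk in [13] runs for a logarithmic time for the same reason.

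The penalties above couple all the variables, and a good deal of coupling is necessary. Call a penalty *$d$-local* if it is a sum of functions that each depend on at most $d$ coordinates. Separable penalties are $1$-local, and polynomials of degree $d$ are $d$-local.

**Theorem 4.** *Let $\Theta=[0,1]^p$.*

*(i) The penalty $4\varphi$, of height $p$, is strongly exact. Every separable exact penalty satisfies $\psi\ge4\varphi$.*

*(ii) For $1\le d\le p$, the least height of a $d$-local exact penalty is within absolute constant factors of $p/d^2+\ln p$. The same holds for strongly exact penalties.*

The proof is in Appendix B. By (i), the penalty used in [1] is the smallest separable one.

## 4 An iterative method with a logarithmic penalty

The local gap is rarely known in advance. As in [1], the weight can instead be increased until the solution is binary. We also require that each solve does not increase the penalized objective from its warm start.

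> **Algorithm 1.** Input: a strongly exact penalty $\psi$, a point $z^0=(\lambda^0,\theta^0)\in\Lambda\times\Theta$, $\mu_1>0$ and $\beta\in(0,1)$.
>
> For $k=1,2,\dots$:
> 1. Find a local minimizer $z^k=(\lambda^k,\theta^k)$ of $G+\mu_k\psi$ at which this function is no larger than at $z^{k-1}$.
> 2. If $\theta^k$ is binary, return $z^k$. Otherwise set $\mu_{k+1}=\mu_k/\beta$.

**Corollary 2.** *Under Assumption 1, Algorithm 1 stops after finitely many iterations. Its output $z^K$ satisfies*

$$G(z^K)\le G(z^0)+\max\{\mu_1,\Gamma(G)/\beta\}\,H(\psi).$$

*Proof.* The method continues past iteration $k$ only if $\mu_k\le\Gamma(G)$. It therefore stops, and $\mu_K\le\max\{\mu_1,\Gamma(G)/\beta\}$. Put $\mu_0=0$ and $V_k=G(z^k)+\mu_k\psi(\theta^k)$. Step 1 gives $V_k\le V_{k-1}+(\mu_k-\mu_{k-1})H(\psi)$. Sum over $k$ and use $V_K=G(z^K)$. ∎

On a product of $P$ simplices, take $\psi=\psi_\star$, a small $\mu_1$, and $\beta$ close to $1$. The bound on the loss then approaches $\Gamma(G)\big(\frac8{\pi^2}\ln P+O(1)\big)$. No method can improve the leading constant, because for $G=-\ell$ every binary point is that far above the relaxed minimum.

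One might hope for a similar guarantee in terms of $\operatorname{gap}(G)$, which can be much smaller than $\Gamma(G)$. This is impossible for any method that learns about $G$ through a moderate number of values and derivatives.

**Theorem 5.** *Let $\Theta=[0,1]^p$ with $p\ge4$, and let $N\ge1$. Consider a randomized algorithm that requests the value and all derivatives of a function at no more than $N$ points of $\Theta$, and returns $\hat x\in\{0,1\}^p$. There is a convex $C^\infty$ function $G$ such that*

$$\operatorname{gap}(G)\le\ln(Np^2)+6,\qquad\mathbb P\Big(G(\hat x)\ge\min_\Theta G+p\ln2-1\Big)\ge\frac34.$$

The proof is in Appendix C.

**Remark 2.** When $\ln p=o(\ln N)$, the ratio of loss to gap in Theorem 5 is at least $(1-o(1))\,p/\log_2N$. Plain enumeration attains this order. Fix $b$ coordinates at a time, solve the $2^b$ resulting convex relaxations, and keep the best. By Lemma 2, the gap of $G$ on a face is at most $\operatorname{gap}(G)$, so each round raises the relaxed minimum by at most that amount. The total loss is at most $\lceil p/b\rceil\operatorname{gap}(G)$, using at most $2^b\lceil p/b\rceil$ convex problems.

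## 5 Two machine-learning applications

### 5.1 Group lasso structure

**Problem setting.** In [1, 17], each of $P$ features is assigned to one of $L$ groups, so $\Theta=(\Delta^{L-1})^P$. The objective is the validation loss after a fixed number of smooth lower-level iterations, and Assumption 1 holds.

**Size of the penalty.** Theorem 3 gives the optimal height $\frac8{\pi^2}\ln P+O(1)$, uniformly in $L$. For comparison, suppose that $c\varphi$ is exact. The function $-4\theta_1(1-\theta_1)$ has local gap $1$. It equals $-1$ at the midpoint of a suitable edge, where $\varphi=1/2$. Hence $c\ge2$ and $H(c\varphi)\ge2P(1-1/L)$.

For the sizes $P=100$ and $L=10$ used in [1], this last bound is $180$. The height of $\psi_{\log}$ is below $7$, and no exact penalty has height below $3.7$. The better leading constant of $\psi_\star$ matters only for larger $P$.

### 5.2 Data distillation

**Problem setting.** We select $\tau\le p/2$ of $p$ training pairs $(x_i,y_i)$, so $\Theta=\{\theta\in[0,1]^p:\mathbf 1^\top\theta=\tau\}$. With $s>0$ and validation pairs $(x'_j,y'_j)$, the model of [1] is

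$$(W(\theta),b(\theta))=\operatorname*{argmin}_{W,b}\ \frac1p\sum_{i=1}^p\theta_i\|Wx_i+b-y_i\|^2+s\|W\|_F^2,$$

$$G(\theta)=\frac1{2n}\sum_{j=1}^n\|W(\theta)x'_j+b(\theta)-y'_j\|^2.$$

**Size of the penalty.** By Theorems 1 and 2, the least height lies between $\frac8{\pi^2}\ln(1+\tau)$ and $1+\ln(4\tau)$. The bilevel structure also makes the local gap small.

**Proposition 1.** *Suppose that all feature and label vectors have norm at most $1$, and let $D$ be the number of entries of $(W,b)$. Then $\Gamma(G)\le c_sD/\tau^2$, where $c_s$ depends only on $s$. Hence Algorithm 1, with $\psi_{\log}$ and $\mu_1\le c_sD/\tau^2$, returns a subset whose validation loss is at most*

$$G(\theta^0)+\frac{c_sD\,(1+\ln4\tau)}{\beta\,\tau^2}.$$

*Proof.* For $\theta$ near $\Theta$, the lower-level problem is strongly convex. At a fixed $(W,b)$, its optimality condition consists of $D$ affine equations in $\theta$. Therefore, through each point of $\Theta$ there is an affine subspace of codimension at most $D$ on which $G$ is locally constant. The Hessian form vanishes on the directions of that subspace.

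Let $\bar x,\bar y,C_{xx},C_{yx}$ be the means and covariances under the weights $\theta_i/\tau$. Then

$$W=C_{yx}\big(C_{xx}+(sp/\tau)I\big)^{-1},\qquad b=\bar y-W\bar x.$$

On $\Theta$, these means and covariances have operator norm at most $1$, and the inverse has norm at most $1/s$. Along an edge vector $e_i-e_j$, their first derivatives are $O(1/\tau)$ and their second derivatives are $O(1/\tau^2)$, with absolute constants. By the product rule, the second derivative of $G$ along an edge vector is $O(1/\tau^2)$, with a constant depending only on $s$. Lemma 3 now bounds $\Gamma(G)$, and Corollary 2 gives the rest. ∎

**Remark 3.** The quadratic penalty can require a term of size $1/\tau$ here. Let $\tau$ be odd and $p$ even. Let all features and validation labels be zero, and let half the training labels be $1$ and half $-1$. Then $G(\theta)=(y^\top\theta)^2/(2\tau^2)$, and the binary minimum is $1/(2\tau^2)$. There is an edge midpoint with $G=0$ and $\varphi=1/2$.

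So all global minimizers of $G+\mu\varphi$ are binary only if $\mu>1/\tau^2$, and then $\max_\Theta\mu\varphi>1/(2\tau)$. On the other hand, Lemma 3 gives $\Gamma(G)\le1/(2\tau^2)$. The term $\psi_{\log}/\tau^2$ therefore makes all local minimizers binary, and it never exceeds $(1+\ln4\tau)/\tau^2$.

## 6 Conclusion

The quadratic penalty is the smallest separable exact penalty on the cube, but coupling the variables reduces the height from linear to logarithmic. On products of simplices we determined the smallest exact penalty up to an additive constant. For the distillation polytope, and for the worst 0/1 polytope, we have only placed the leading constant between $8/\pi^2$ and $1$. Our guarantees concern local minimizers. We have not bounded the time needed to compute them, nor tested the new penalties with stochastic solvers.

## A Auxiliary results

The first lemma is the usual duality for convex envelopes.

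**Lemma 2.** *Let $g$ be continuous on $\Theta$, and let $\hat g(\xi)$ be the minimum of $\mathbb Eg(X)$ over all roundings $X$ of $\xi$. Then $\operatorname{gap}(g)=\max_\Theta(\hat g-g)$. In particular, (3) holds.*

*Proof.* The function $\hat g$ is convex and polyhedral. For every $c$, the minimum of $\hat g(\theta)+c^\top\theta$ on $\Theta$ equals the minimum of $g(\theta)+c^\top\theta$ on $\Theta_{\rm bin}$. Hence $\operatorname{gap}(g)\le\max_\Theta(\hat g-g)$.

Conversely, let $\xi\in\Theta$ and let $-c$ be a subgradient of $\hat g$ at $\xi$. For this $c$, the binary minimum is $\hat g(\xi)+c^\top\xi$, and the relaxed minimum is at most $g(\xi)+c^\top\xi$. This gives the reverse inequality. Formula (3) follows by expanding the quadratic form and using $\mathbb EX=\xi$. ∎

The second lemma combines a reduction to a basic solution with rounding along edges, in the manner of pipage rounding [18].

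**Lemma 3.** *Suppose that $u^\top Qu\le0$ on a subspace $V$ of codimension at most $D$, and that $u^\top Qu\le M$ for every edge vector $u$ of $\Theta$, where $M\ge0$. Then $\operatorname{gap}(Q)\le DM/4$.*

*Proof.* We round $\xi$ by a finite martingale. The cost in (3) is then the sum of the expected costs of its increments.

First move to a random vertex of $\Theta\cap(\xi+V)$ with mean $\xi$. This has nonpositive cost and reaches a face of dimension at most $D$.

While the current point $y$ is not binary, choose an edge vector $u$ of $F(y)$. The line through $y$ in direction $u$ meets $F(y)$ in a segment $[y-t_1u,\,y+t_2u]$. Here $t_1+t_2\le1$, because some entry of $u$ is $\pm1$. Move to a random endpoint with mean $y$. This costs $t_1t_2\,u^\top Qu\le M/4$ and lowers the dimension of the face. There are at most $D$ such moves. ∎

## B Proof of Theorem 4

The function $-4\theta_i(1-\theta_i)$ has local gap $1$ and vanishes at binary points. As in the proof of Theorem 2, every exact penalty therefore satisfies

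$$\psi(\theta)\ge4\theta_i(1-\theta_i)\qquad\text{for all }i.\tag{10}$$

**Part (i).** Theorem 1 with $h(s)=s$ shows that $4\varphi$ is strongly exact. If $\psi$ is separable and exact, then $\psi(0)=0$ and (10) give $\psi(\theta)=\sum_i\psi(\theta_ie_i)\ge4\varphi(\theta)$.

**Part (ii), lower bound.** We use the argument of Nisan and Szegedy, with two facts stated in [19].

- (Minsky and Papert.) The average of a polynomial of degree at most $d$ over the points of $\{0,1\}^p$ with $j$ ones is a polynomial in $j$ of degree at most $d$.
- (Ehlich and Zeller; Rivlin and Cheney.) If a polynomial $q$ satisfies $0\le q(j)\le H$ for $j=0,\dots,p$, and $|q'|\ge1$ somewhere on $[0,p]$, then $(\deg q)^2\ge p/(1+H)$.

Let $\psi$ be exact and $d$-local. On $\{0,1\}^p$, the function $y\mapsto\psi(y/2)$ agrees with a polynomial of degree at most $d$. Its averages $q(j)$ lie in $[0,H(\psi)]$, with $q(0)=0$ and $q(1)\ge1$ by (10). The two facts give $H(\psi)\ge p/d^2-1$. Theorem 2 gives $H(\psi)\ge\frac8{\pi^2}\ln(1+p)$. Together these prove the lower bound.

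**Part (ii), upper bound.** For $d<12$, use $4\varphi$. Suppose now that $d\ge12$. For $y\in[0,1]$, write $1-y=\cos\alpha$ and put

$$u_n(y)=\frac{\sin n\alpha}{n\sin\alpha}=\frac1n\sum_{j=0}^{n-1}\cos\big((n-1-2j)\alpha\big).$$

This is a polynomial of degree $n-1$ in $y$. Since $\cos k\alpha\ge1-k^2y$ for integers $k$, and $\sin^2\alpha\ge y$, we have

$$u_n(y)\ge1-n^2y,\qquad|u_n(y)|\le\min\{1,\,1/(n\sqrt y)\}.$$

Define $b_n(x)=256\,n^2\int_x^1u_n(y)^6\,dy$. This polynomial has degree $6n-5$, and it is nonnegative and nonincreasing on $[0,1]$. The two bounds on $u_n$ give

$$b_n(x)\ge1\ \text{ for }0\le x\le\frac1{4n^2},\qquad\int_0^1b_n(x)\,dx=256\,n^2\int_0^1y\,u_n(y)^6\,dy\le\frac{384}{n^2}.$$

Let $N$ be the largest power of two not exceeding $\min\{d/12,\sqrt p\}$. Define $h$ by $h(0)=0$ and

$$h'(s)=\frac4p+b_N(s/p)+\frac{16}p\sum_{n\in\{1,2,4,\dots,N\}}n^2\,b_n(s/p).$$

Then $h$ is concave on $[0,p]$. We check that $h'(s)\ge1/\max\{1,s\}$.

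- If $s/p>1/4$, the first term exceeds $1/s$.
- If $s/p\le1/(4N^2)$, the second term is at least $1$.
- Otherwise $1/(16n^2)<s/p\le1/(4n^2)$ for some $n$ in the sum, and the corresponding term exceeds $1/s$.

By Theorem 1, $h(4\varphi)$ is strongly exact. It is a polynomial in $\theta$ of degree at most $12N\le d$. Its height is

$$h(p)=O\big(1+p/N^2+\ln N\big)=O\big(p/d^2+\ln p\big).\qquad∎$$

## C Proof of Theorem 5

We hide rare good vertices below the negative entropy. The construction uses the familiar fact that a randomly perturbed maximum approximates a log-partition function; see [20].

**Construction.** For $\theta\in\Theta$ and $x\in\{0,1\}^p$, let

$$\nu_\theta(x)=\prod_i\theta_i^{x_i}(1-\theta_i)^{1-x_i},\qquad\eta(\theta)=\sum_i\big[\theta_i\ln\theta_i+(1-\theta_i)\ln(1-\theta_i)\big].$$

The function $\eta$ is convex, vanishes at the vertices and has minimum $-p\ln2$. Its tangent plane at an interior point $\theta$ takes the value $\ln\nu_\theta(x)$ at the vertex $x$.

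Put $t=\ln N+4$ and $Y_x=t-E_x$, where the $E_x$ are independent exponential variables of mean $1$. Let $g$ be the largest convex function on $\Theta$ such that $g\le\eta$ and $g(x)\le Y_x$ for all vertices $x$. Its epigraph is the sum of a vertical ray and the convex hull of a compact set, so it is closed. A finite closed convex function on a polytope is continuous [21, Theorem 10.2], so $g$ is continuous.

**The gap of $g$ is small.** For a fixed $\theta$, the probability that $p^2\nu_\theta(x)e^{E_x}<1$ for all $x$ is

$$\prod_x\big(1-\min\{1,p^2\nu_\theta(x)\}\big)\le e^{-p^2}.$$

Take a union bound over the $(2p+1)^p$ points of $\Theta$ whose coordinates are multiples of $1/(2p)$. Since $p\ge4$, with probability at least $0.99$ every such grid point $\theta'$ has a vertex $x$ with $p^2\nu_{\theta'}(x)e^{E_x}\ge1$. Call this event $A$.

Given any $\theta\in\Theta$, round each coordinate away from $1/2$ to obtain a grid point $\theta'$. Each factor of $\nu_\theta(x)$ is multiplied by at most $1+1/p$, so $\nu_{\theta'}\le e\,\nu_\theta$. Thus, on $A$, every interior $\theta$ has a vertex $x$ with

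$$Y_x\le\ln\nu_\theta(x)+t+2\ln p+1.\tag{11}$$

Fix $c\in\mathbb R^p$ and set

$$m_1=\min_{\theta\in\Theta}\big(\eta(\theta)+c^\top\theta\big),\qquad m_2=\min_x\big(Y_x+c^\top x\big).$$

The relaxed minimum of $g(\theta)+c^\top\theta$ is $\min\{m_1,m_2\}$, and its binary minimum is at most $m_2$. The value $m_1$ is attained at an interior point $\theta$, where $\ln\nu_\theta(x)+c^\top x=m_1$ for every vertex $x$. By (11), $m_2\le m_1+t+2\ln p+1$. Hence $\operatorname{gap}(g)\le t+2\ln p+1$ on $A$.

**Smoothing.** Let $U$ have a smooth density with compact support in $(-1,1)^p$. For a small $\delta>0$, write $\bar\theta=\delta\mathbf 1+(1-2\delta)\theta$ and define

$$G(\theta)=\mathbb E_U\,g\big(\bar\theta+\delta U/p\big),\qquad G_0(\theta)=\mathbb E_U\,\eta\big(\bar\theta+\delta U/p\big).$$

Both functions are convex and $C^\infty$ near $\Theta$. For every realization of the $E_x$, they converge uniformly on $\Theta$ to $g$ and $\eta$ as $\delta\to0$. We can therefore fix a deterministic $\delta$ such that $|G_0-\eta|\le\frac12$ on $\Theta$, and such that the event $B=\{|G-g|\le\frac12\text{ on }\Theta\}$ has probability at least $0.99$. On $A\cap B$,

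$$\operatorname{gap}(G)\le\ln(Np^2)+6,\qquad\min_\Theta G\le-p\ln2+\tfrac12.\tag{12}$$

**Queries do not reveal the good vertices.** Fix $\theta\in\Theta$. We have

$$\mathbb P\big(\exists x:\ Y_x<\ln\nu_{\bar\theta}(x)+1\big)\le\sum_xe^{1-t}\nu_{\bar\theta}(x)=e^{1-t}.$$

Suppose that there is no such $x$, and let $\|\theta'-\bar\theta\|_\infty<\delta/p$. The coordinates of $\bar\theta$ lie in $[\delta,1-\delta]$, so $\nu_{\theta'}\le e\,\nu_{\bar\theta}$. The tangent plane of $\eta$ at $\theta'$ thus lies below $\eta$ and below all the values $Y_x$. It follows that $g(\theta')=\eta(\theta')$. Hence $G=G_0$ in a neighborhood of $\theta$, except with probability at most $e^{1-t}$.

Fix the random choices of the algorithm and run it on the deterministic function $G_0$. This produces at most $N$ query points and an output $\hat x$, none of which depends on the $E_x$. Except with probability at most $(N+1)e^{1-t}<0.1$, the functions $G$ and $G_0$ agree near all these points. In that case the run on $G$ is identical, and $G(\hat x)=G_0(\hat x)\ge-\frac12$.

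With joint probability at least $0.88$, therefore, both (12) and $G(\hat x)\ge-\frac12$ hold. By averaging, some realization of $G$ satisfies (12) and has $G(\hat x)\ge-\frac12$ with probability at least $3/4$ over the choices of the algorithm. This realization proves the theorem. ∎
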